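# In-context Gradient Descent on Deep Networks with One Attention Head: A Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang, Jiang and Li (2024) showed that transformers with general activation functions can perform a step of approximate gradient descent on an $n$-layer neural network of width $K$. Their transformer has $\mathcal O(n^2)$ layers, with $\mathcal O(nK^2\epsilon^{-2})$ heads and hidden units per layer. We give a short, elementary and self-contained proof of this theorem. The MLP layers compute each example's gradient inside its own token, and one attention head takes the average. Only functions of two variables have to be approximated, so a grid with $\mathcal O(\epsilon^{-2})$ cells replaces Fourier analysis and random sampling. The construction has $\mathcal O(n)$ layers, one head per layer, and the same bound on the hidden dimension.

## 1. Introduction

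In-context learning (ICL) is the ability of a sequence model to learn from examples in its prompt while its weights stay fixed. One proposed explanation is that the forward pass runs gradient descent on an implicit model. The main theorem of Wang et al. 2024 (their Theorem 2) shows that this is possible when the implicit model is a neural network of any depth.

Their proof has two substantial parts. The first is an approximation theorem for Barron functions, obtained from a Fourier representation and a sampling lemma. The second builds the forward pass and the chain rule from several families of attention heads, by recursion on the depth. This paper shows that neither part is needed.

In Section 3.1, we reduce approximation to a single gadget, a *window*, which is close to $1$ near the origin and close to $0$ away from it. Three layers of windows approximate any Lipschitz function on a square. In Section 3.2, we apply this to the scalar operations of backpropagation, each of which has at most two arguments. The complete proof is in Appendix A and quotes no approximation theorem.

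Our contributions are the following.

- We prove the theorem with one elementary uniform approximation lemma and with attention scores that are constant.
- We reduce the number of heads to one and the depth to $\mathcal O(n)$. Barron regularity of the network activation and the loss is weakened to locally Lipschitz derivatives.
- The work space is restored exactly after the step, so copies of the transformer can be stacked.

### 1.1. Related Work

**In-context learning.** Bai et al. 2023 introduced the framework used here and treated two-layer networks with ReLU transformers. Wang et al. 2024 extended it to deep networks and general activations. The closest later result is that of Wu et al. 2024, who use $2n+4$ layers per step. Their construction is for ReLU, adds element-wise multiplication layers to the architecture, and imports the approximation theory of Bai et al. Their softmax variant rests on a universal approximation theorem for transformers.

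Computing token by token and then averaging is a known pattern (Zaheer et al., 2017). Ahmed & Yang 2026 use it for in-context gradient descent on the parameters of differential equations, with one head and squared ReLU. We also use backpropagation (Rumelhart et al., 1986) and erasure by recomputation (Bennett, 1973).

**Neural networks and approximation theorems.** The lemma used by Wang et al. is due to Siegel & Xu 2020, following Barron 1993. Our replacement follows the older idea of detecting grid cells and taking their unions (Lippmann, 1987). Monico 2024 gives a related elementary density proof for sigmoidal activations, and Zhang et al. 2024 transfer ReLU results to many other activations. Forming a bump from two sigmoids is classical. To our knowledge, the new ingredients are the two observations in Lemma 3.4: the projection layer already contains a sigmoid, and polynomial decay can be amplified by composition.

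## 2. Preliminaries

### 2.1. Transformers

We use the architecture of Wang et al. It acts on columns $\mathbf h_1,\dots,\mathbf h_{N+1}\in\mathbb R^D$. Each layer is an attention layer followed by an MLP layer.

**Definition 2.1** (Attention layer). An attention layer with $M$ heads maps
$$\mathbf h_i\mapsto \mathbf h_i+\frac1{N+1}\sum_{m=1}^M\sum_{j=1}^{N+1}\sigma(\langle \mathbf Q_m\mathbf h_i,\mathbf K_m\mathbf h_j\rangle)\,\mathbf V_m\mathbf h_j .$$

**Definition 2.2** (MLP layer). An MLP layer maps $\mathbf h_i\mapsto\mathbf h_i+\mathbf W_2\sigma(\mathbf W_1\mathbf h_i)$. Its hidden dimension is the number of rows of $\mathbf W_1$.

**Definition 2.3** (General decay condition). An activation $\sigma\in W^{m,\infty}_{\rm loc}(\mathbb R)$ satisfies this condition if some nonzero finite sum $\nu(s)=\sum_i\beta_i\sigma(\omega_is+b_i)$ obeys $|\nu^{(k)}(s)|\le C(1+|s|)^{-p}$ for $0\le k\le m$ and some $p>1$.

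### 2.2. Neural Networks

**Definition 2.4** ($n$-layer neural networks). The network to be trained is
$$\mathrm{pred}(\mathbf w,\mathbf x)=\mathbf W^{(n)}r(\mathbf W^{(n-1)}\cdots r(\mathbf W^{(1)}\mathbf x)),$$
where $\mathbf W^{(j)}\in\mathbb R^{K_j\times K_{j-1}}$, $K_0=d$ and $K_n=1$. Its width is $K=\max_jK_j$. The vector $\mathbf w\in\mathbb R^P$ lists its $P\le nK^2$ weights.

The next definition describes what MLP layers can compute within one column.

**Definition 2.5** ($\sigma$-circuits). A $\sigma$-circuit consists of neurons arranged in levels. Each neuron applies $\sigma$ to an affine function of the inputs and of neurons in earlier levels. The outputs are affine functions of the inputs and all neurons. The *size* is the number of neurons and the *depth* is the number of levels.

Circuits can be composed, in which case their sizes and depths add.

### 2.3. In-context Learning

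A prompt consists of examples $(\mathbf x_i,y_i)_{i\le N}$ and a query $\mathbf x_{N+1}$, and we put $y_{N+1}=0$. Its columns are
$$\mathbf h_i=[\mathbf x_i;\,y_i;\,\mathbf w;\,\mathbf 0;\,1;\,t_i],\qquad t_i=\mathbf 1\{i\le N\}. \tag{1}$$
The zero block is work space. The pairs $(\mathbf x_i,y_i)$ range over a fixed bounded box. Wang et al. also need bounded data, since all their approximations are on bounded sets.

## 3. Gradient Descent on Multi-layer Neural Networks

The objective is
$$L_N(\mathbf w)=\frac1{2N}\sum_{i=1}^N l(\mathrm{pred}(\mathbf w,\mathbf x_i),y_i),\qquad \mathbf w\in\mathcal W .$$

**Assumption 3.1.** The derivatives $r'$ and $\partial_1l$ exist and are locally Lipschitz.

Wang et al. assume finite Barron norms without naming the order. Their proof uses $\int(1+|\omega|)|\hat f(\omega)|\,d\omega<\infty$ for functions $f$ that agree, on the relevant bounded sets, with $r$, $\partial_1l$ and $(u,v)\mapsto u\,r'(v)$. Such functions are Lipschitz, because $|e^{i\omega\cdot z}-e^{i\omega\cdot z'}|\le|\omega||z-z'|$. So Assumption 3.1 asks for less.

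**Assumption 3.2.** The set $\mathcal W$ is compact. Some MLP layer, applied to a column of the form (1) with any $\mathbf w\in\mathbb R^P$, replaces $\mathbf w$ by its Euclidean projection $\mathrm{Proj}_{\mathcal W}(\mathbf w)$.

This is the projection assumption of Wang et al. It can be read in two ways, and we treat both.

- **Case (a).** The projection layer uses the transformer's activation $\sigma$, as in Definition 2.2. We assume nothing else about $\sigma$, so every activation allowed by the original statement is covered.
- **Case (b).** The projection layer may use an activation of its own, and $\sigma$ is locally Hölder continuous and satisfies Definition 2.3.

Case (b) matters because a layer with a smooth activation cannot project exactly onto a box. The Hölder condition is automatic when $m\ge1$. It holds for sigmoid, arctan, ReLU and softplus.

### 3.1. Approximation in the Plane

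**Definition 3.3** (Window). A $\delta$-window is a function $\varphi:\mathbb R\to[0,2]$ such that
$$|\varphi(s)-1|\le\delta\quad\text{for }|s|\le\delta^2,\qquad\qquad \varphi(s)\le\delta^5\quad\text{for }|s|\ge\delta .$$

**Lemma 3.4** (Windows). *Assume Case (a) with $\mathcal W$ not a single point, or Case (b). For all sufficiently small $\delta$, some $\delta$-window is computed by a $\sigma$-circuit of size independent of $\delta$. Its depth $c_\sigma$ is $1$ in Case (a) and depends only on $\sigma$ in Case (b).*

Applied to a sum of nonnegative signals, a window acts as a NOR gate. It is near $1$ if all the signals are tiny and near $0$ if any one is not. The next lemma uses nothing else about $\sigma$.

**Lemma 3.5** (Grid approximation). *In the setting of Lemma 3.4, let $f$ be a Lipschitz function on a square. For $0<\tau\le1$, a $\sigma$-circuit of depth $3c_\sigma$ and size $\mathcal O(\tau^{-2})$ approximates $f$ within $\tau$ at every point of the square.*

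### 3.2. Gradient Descent on $n$-layer Neural Networks

**Theorem 1** (ICGD on $n$-layer NNs). *Let Assumptions 3.1 and 3.2 hold, in Case (a) or Case (b). Let $\eta>0$ and $0<\epsilon\le1$. There is a transformer with at most $12c_\sigma n+2$ layers, one head per layer, and hidden dimension $\mathcal O(nK^2\epsilon^{-2})$ with the following property. For every prompt and every $\mathbf w\in\mathcal W$, it maps each column (1) to $[\mathbf x_i;y_i;\mathbf w^+_\eta;\mathbf 0;1;t_i]$, where*
$$\mathbf w_\eta^+=\mathrm{Proj}_{\mathcal W}\big(\mathbf w-\eta(\nabla L_N(\mathbf w)+\epsilon(\mathbf w))\big),\qquad\|\epsilon(\mathbf w)\|_2\le\eta\epsilon .$$

*Remark 3.6.* The factor $nK^2$ counts scalar operations, and each operation costs $\mathcal O(\epsilon^{-2})$ neurons. The implied constant is independent of $\epsilon$, $N$ and the prompt. It depends on the fixed data of the problem, including $\eta$ and the amplification of errors through the network, and hence on $n$ and $K$. Wang et al. use the same convention: their error bounds carry a factor $(mKL_r)^{n-1}$, in their notation, which the final $\mathcal O$ absorbs. For ReLU, and for Case (a) with coordinate-wise truncation, Appendix B.1 improves the rate to $\epsilon^{-1}$.

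*Remark 3.7.* Case (b) needs some regularity of $\sigma$. Appendix B.2 shows that the conclusion can fail if the Hölder condition is simply deleted.

*Remark 3.8.* Our token dimension $D$ is also $\mathcal O(nK^2\epsilon^{-2})$. The original theorem restricts neither the length of the work space nor the size of the weights. We do not recover the exact count of two transformer layers that Wang et al. state separately for $n=2$.

## 4. Conclusion

In-context gradient descent on a deep network needs attention only to take a mean. The rest is backpropagation inside each token. The exponent in $\epsilon^{-2}$, previously obtained from a sampling rate, can be obtained by counting grid cells in the plane.

## A. In-context Learning of Neural Networks

### A.1. Proof of Lemma 3.4

**Case (a): the projection contains a sigmoid.** Write $\Pi=\mathrm{Proj}_{\mathcal W}$. Take distinct points $\mathbf w_0$ and $\mathbf w_0+\mathbf e$ of $\mathcal W$, and put
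$$\rho(s)=\langle\Pi(\mathbf w_0+s\mathbf e),\mathbf e\rangle .$$
By Assumption 3.2, $\rho$ is computed by a $\sigma$-circuit of depth one. It is bounded, and $\rho(1)>\rho(0)$. It is also nondecreasing: adding $\|a-\Pi a\|^2\le\|a-\Pi a'\|^2$ to the same inequality with $a,a'$ exchanged gives $\langle\Pi a-\Pi a',a-a'\rangle\ge0$. For $\delta<1/2$ and $\lambda>0$, set
$$\varphi(s)=\frac{\rho(\lambda(s+\delta/2))-\rho(\lambda(s-\delta/2))}{\rho(+\infty)-\rho(-\infty)}\in[0,1].$$
As $\lambda\to\infty$, this tends uniformly to $1$ on $|s|\le\delta^2$ and to $0$ on $|s|\ge\delta$. So it is a $\delta$-window for large $\lambda$.

**Case (b): decay amplifies a gap.** The function $\nu$ is continuous, nonzero and vanishes at infinity, so $|\nu|$ attains its maximum. After an affine change of variable and multiplication by a constant, we have
$$|\nu|\le\nu(0)=1,\qquad \nu\ge\tfrac12\text{ on }[-1,1],\qquad|\nu(s)|\le C|s|^{-p},\qquad1-\nu(s)\le C|s|^\alpha$$
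for some $C$ and some $\alpha\in(0,1]$.

Say that $g$ has *gap* $R$ if $|g|\le1$ on one of the sets $\{|s|\le\delta^2\}$ and $\{|s|\ge\delta\}$, and $|g|\ge R$ on the other. In that case $C^{-1}R^p\,\nu\circ g$ has gap $R^p/(2C)$, with the two sets exchanged.

Start from $g(s)=s/\delta^2$, which has gap $1/\delta$. Apply this step $k$ times, where $k$ is a fixed odd integer with $\alpha p^k>10$. The resulting $g$ satisfies $|g|\le1$ on $|s|\ge\delta$ and $|g|\ge R$ on $|s|\le\delta^2$. Here $R=c\,\delta^{-p^k}$, with $c>0$ independent of $\delta$. Put
$$\varphi=1-\nu(g/\sqrt R)\in[0,2].$$
Then $\varphi\le CR^{-\alpha/2}$ on $|s|\ge\delta$, and $|\varphi-1|\le CR^{-p/2}$ on $|s|\le\delta^2$. Both bounds are below $\delta^5$ for small $\delta$. The circuit is a chain of $c_\sigma=k+1$ copies of $\nu$. $\square$

### A.2. Proof of Lemma 3.5

After affine rescaling, $f$ maps $[0,1]^2$ to $[0,1]$ and is $\Lambda$-Lipschitz for the maximum norm. Let $\delta=1/q$ for a sufficiently large integer $q\ge3$, and let $\varphi$ be the window of Lemma 3.4. Cut $[0,1]$ into $q$ closed intervals of length $\delta$. Let $\Gamma=\delta^2\mathbb Z\cap[0,1]$, and write $z=(u,v)\in[0,1]^2$.

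**Intervals.** For each interval $I$, put
$$A_I(u)=\sum_{a\in\Gamma:\ \mathrm{dist}(a,I)\ge\delta}\varphi(u-a)\ \ge0 .$$
If $u\in I$, then $A_I(u)\le(q^2+1)\delta^5\le\delta^2/2$. If $\mathrm{dist}(u,I)\ge\delta$, round $u$ to a point $a\in\Gamma$ in the direction away from $I$. This $a$ occurs in the sum and $|u-a|\le\delta^2$, so $A_I(u)\ge1-\delta\ge\delta$.

**Cells.** For each cell $E=I\times J$, put
$$B_E(z)=\varphi\big(A_I(u)+A_J(v)\big).$$
Then $B_E(z)\ge1-\delta\ge\delta$ if $z\in E$, and $B_E(z)\le\delta^5$ if $\mathrm{dist}(z,E)\ge\delta$.

**Level sets.** For $k=1,\dots,q$, put
$$S_k(z)=\varphi\Big(\sum_{E:\ \min_Ef\le k\delta}B_E(z)\Big).$$
We compare $S_k(z)$ with $\mathbf 1\{k\delta<f(z)\}$.

- If $f(z)\le k\delta$, a cell containing $z$ occurs in the sum, so $S_k(z)\le\delta^5$.
- If $f(z)>(k+2\Lambda)\delta$, every cell in the sum contains a point farther than $2\delta$ from $z$, so the whole cell is farther than $\delta$ from $z$. The sum is at most $q^2\delta^5\le\delta^2$, so $|S_k(z)-1|\le\delta$.
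- At most $2\Lambda+1$ values of $k$ remain, and for them $|S_k(z)-1|\le1$.

Since $\delta\sum_k\mathbf 1\{k\delta<f(z)\}$ is within $\delta$ of $f(z)$, we obtain
$$\Big|\delta\sum_{k=1}^qS_k(z)-f(z)\Big|\le\delta+q\delta^2+(2\Lambda+1)\delta=(2\Lambda+3)\delta .$$
The windows $\varphi(u-a)$ and $\varphi(v-a)$ are shared by all intervals. The three layers therefore use $2(q^2+1)+q^2+q\le4q^2$ windows. Take $q$ of order $1/\tau$. $\square$

### A.3. Proof of Theorem 1

If $\mathcal W$ is a single point, the projection layer alone suffices. Otherwise Lemmas 3.4 and 3.5 apply. Let
$$G(\mathbf x,y,\mathbf w,t)=t\,\nabla_{\mathbf w}\,l(\mathrm{pred}(\mathbf w,\mathbf x),y),$$
and let $G_i$ be its value on column $i$. Then $\nabla L_N(\mathbf w)=\frac1{2N}\sum_{i=1}^{N+1}G_i$.

**A circuit for one example.** By the chain rule, the block of $G$ belonging to $\mathbf W^{(j)}$ is $\mathbf b_j\mathbf a_{j-1}^\top$, where
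$$\mathbf a_0=\mathbf x,\qquad\mathbf z_j=\mathbf W^{(j)}\mathbf a_{j-1},\qquad\mathbf a_j=r(\mathbf z_j),$$
$$\mathbf b_n=t\,\partial_1l(\mathbf z_n,y),\qquad\mathbf b_j=r'(\mathbf z_j)\odot\big(\mathbf W^{(j+1)\top}\mathbf b_{j+1}\big)\quad(j<n).$$
These formulas use four kinds of scalar gates: $uv$, $r(u)$, $r'(u)$ and $\partial_1l(u,v)$. There are at most $3P+3(n-1)K+2\le6nK^2$ gates. They can be evaluated in $4n$ rounds: $2n-1$ forward, two for $\mathbf b_n$, $2n-2$ backward, and one for the outer products. Every argument of a gate is an input coordinate or a sum of at most $K$ earlier gate outputs.

By compactness, all exact arguments lie in some interval $[-R+1,R-1]$. Let $\Lambda\ge1$ be a common Lipschitz constant of the four gates on $[-R,R]^2$, for the maximum norm. Replace each gate by the circuit of Lemma 3.5 on this square, with accuracy
$$\tau=\frac{\min\{1,\eta\epsilon\}}{\sqrt n\,K\,(2\Lambda K)^{4n}} .$$

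We claim that the outputs of the first $k$ rounds have error at most $(2\Lambda K)^k\tau$. This is vacuous for $k=0$. If it holds for some $k<4n$, the arguments of the next round have error at most $K(2\Lambda K)^k\tau\le1$, so they stay in the square. The new outputs then have error at most $\Lambda K(2\Lambda K)^k\tau+\tau\le(2\Lambda K)^{k+1}\tau$, which proves the claim.

As $G$ has at most $nK^2$ coordinates, we obtain a $\sigma$-circuit $\hat G$ with
$$\|\hat G-G\|_2\le\eta\epsilon \tag{2}$$
on all admissible inputs. Its depth is $T\le12c_\sigma n$, and its size is $S\le6nK^2\cdot\mathcal O(\tau^{-2})=\mathcal O(nK^2\epsilon^{-2})$.

**Layers $1,\dots,T$: evaluate the circuit.** Give each neuron its own coordinate in the work space, and reserve $P$ more coordinates as a register. In layer $k$, set the value matrix to zero. Let the rows of $\mathbf W_1$ be the affine forms of the neurons at level $k$, with biases supplied by the coordinate $1$. Let $\mathbf W_2$ write each of these neurons into its own coordinate. After layer $T$, the value $\hat G_i$ is a fixed linear function of column $i$.

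**Layer $T+1$: average and erase.** Windows are not affine, so $\sigma(b)\ne0$ for some $b$. Using the coordinate $1$, choose $\mathbf Q$ and $\mathbf K$ so that every score equals $b$. Such a head adds the mean of the vectors $\sigma(b)\mathbf V\mathbf h_j$ to every column. Choose $\mathbf V$ so that $\sigma(b)\mathbf V\mathbf h_j$ equals $-\frac{\eta(N+1)}{2N}\hat G_j$ in the register and zero elsewhere. Every register then holds
$$\boldsymbol\Delta=-\frac\eta{2N}\sum_{j=1}^{N+1}\hat G_j=-\eta\big(\nabla L_N(\mathbf w)+\epsilon(\mathbf w)\big),$$
where $\|\epsilon(\mathbf w)\|_2\le\frac{N+1}{2N}\eta\epsilon\le\eta\epsilon$ by (2).

The inputs and the stored neurons have not changed. The MLP of this layer can therefore recompute all $S$ neurons at once and subtract each from its own coordinate. These coordinates become exactly zero.

**Layer $T+2$: update and project.** Use the same constant scores. Let $\sigma(b)\mathbf V$ copy the register into the $\mathbf w$ block and its negative into the register. All columns hold the same $\boldsymbol\Delta$, so column $i$ becomes $[\mathbf x_i;y_i;\mathbf w+\boldsymbol\Delta;\mathbf 0;1;t_i]$. The MLP of Assumption 3.2 now gives the required output.

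Every layer has one head. Every MLP has hidden dimension at most $S$, except for the given projection layer, whose size does not depend on $\epsilon$. $\square$

## B. Complements

Neither of these is used in the proof of Theorem 1.

### B.1. A Better Rate for ReLU

Take $f$, $\Lambda$ and $\delta=1/q$ as in Appendix A.2. Let $f_j$ be the piecewise linear interpolant of $f(j\delta,\cdot)$ at the multiples of $\delta$. Put $d_j=f_j-f_{j-1}$, so that $|d_j|\le\Lambda\delta$, and put $c_j(u)=\Lambda(j\delta-u)_+$. Consider
$$f_0(v)+\sum_{j=1}^q\Big[\big(d_j(v)-c_j(u)\big)_+-\big(-d_j(v)-c_j(u)\big)_+\Big].$$
The $j$-th bracket equals $d_j(v)$ for $u\ge j\delta$, vanishes for $u\le(j-1)\delta$, and never exceeds $\Lambda\delta$ in absolute value. By telescoping, the expression is within $3\Lambda\delta$ of $f(u,v)$. All the $f_j$ share the neurons $(v-k\delta)_+$, so this is a ReLU circuit of depth two and size at most $4q$.

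The same applies in Case (a) when $\mathcal W$ is a box, which is the situation Wang et al. describe. For a side $[a,b]$ with $a<b$, the projection layer computes $s-\mathrm{Proj}_{[a,b]}(s)$, which equals $(s-b)_+$ for $s\ge a$. After rescaling, this is ReLU on any prescribed bounded interval.

In both situations, using this circuit in Appendix A.3 gives hidden dimension $\mathcal O(\epsilon^{-1})$. This is at most $nK^2\epsilon^{-2}$, with constant one, for all sufficiently small $\epsilon$.

### B.2. Case (b) Needs Regularity

Let $\sigma$ be the indicator of a compact, nowhere dense set $F$ of positive measure. It satisfies Definition 2.3 with $m=0$. Consider a transformer that uses $\sigma$ everywhere except in a final projection onto a box $\mathcal W$ with nonempty interior.

Before the projection, its state agrees on a dense open set with a single affine function of the data and $\mathbf w$. Indeed, suppose this holds before some sub-layer. On that set, each argument of $\sigma$ is a polynomial in the input. A nonconstant polynomial maps every ball onto a nondegenerate interval, so its preimage of $F$ is closed and nowhere dense. Each value of $\sigma$ is therefore constant on a dense open set, and the property persists.

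Now take $n=2$, $d=K=1$, $r(s)=s$ and the square loss. Both functions may be cut off smoothly outside the relevant range, so that their Barron norms are finite. Choose a small closed ball of inputs, with data near zero, on which $\mathbf w-\eta\nabla L_N(\mathbf w)$ lies in the interior of $\mathcal W$. The projection returns an interior point only when it is given that same point. If the conclusion of Theorem 1 held for every $\epsilon$, the exact update would thus be a uniform limit of affine maps on this ball, and hence affine. But it is a polynomial of degree greater than one, a contradiction.
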